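# How Much Can Rolling Horizon Planning Lose? A Threshold in Reservoir Size for a Single Lossless Hydro Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage plants are commonly operated by solving a deterministic model with expected prices, executing its first decision, and solving again. We study what share of the optimal storage profit this rolling horizon policy secures. The plant is a single lossless reservoir with known inflows that stay away from zero and from turbine capacity. Let τ be the ratio of reservoir size to turbine capacity, and suppose that news affects prices more than H periods ahead only through a parallel shift. Prices are otherwise arbitrary. If τ ≥ 4H, the policy earns a share of at least order 1/(1 + ln H), for every planning horizon, and this order is exact. The share is constant if price deviations have a bounded ratio of root mean square to mean absolute value. For smaller reservoirs the guarantee fails: the optimum can exceed the rolling horizon profit by a factor of order min{(H/τ)^{1/2}, τ^{1/4}}. For τ = H^β, the worst-case factor is therefore logarithmic in H when β > 1 and at least polynomial when 0 < β < 1.

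*Key words:* Hydro Storage, Rolling Intrinsic Policy, Value of the Stochastic Solution, Performance Guarantees

## 1. Introduction

A storage operator can plan against a probabilistic model of electricity prices or against their expected values. The first approach leads to methods such as stochastic dual dynamic programming (Pereira and Pinto 1991). The second needs only a forecast and a linear program that is solved again whenever the forecast changes. It is called rolling horizon planning in hydro scheduling and the rolling intrinsic policy in commodity trading. The case for the stochastic model rests on the difference in profit between the two.

Löhndorf, Wozabal, and Minner (2013) measure this difference for an Austrian hydro system. It is 0.7% when the upper reservoir takes 134 days to empty and 8.5% when larger machines shorten that time to 14 days. They conclude that the value of the stochastic solution depends on how large the reservoir is relative to its power capacity. This finding raises three questions. Does a large reservoir protect the rolling horizon policy under other price models as well? Large compared with what? And how much can still be lost?

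Most evidence on the policy is numerical. Lai et al. (2010) find it nearly optimal for gas storage, whereas Wu et al. (2012) identify options that it misses. Secomandi (2015) gives a theoretical account of why reoptimization improves on a static plan. Cruise et al. (2014) show that planning with expectations is exact when uncertainty has a particular martingale structure.

Guarantees for other storage policies typically rest on independence or a similar assumption. Qin et al. (2014) bound the additive loss of a modified greedy rule. Correa et al. (2023) obtain constant-factor guarantees for trading one unit at independent, identically distributed or randomly ordered prices. Anunrojwong et al. (2026) analyze thresholds computed from sampled scenarios. We know of no earlier multiplicative guarantee for the rolling horizon policy that allows for general dependence among prices.

We give such a guarantee for a single lossless reservoir with known inflows and room to move in both directions. The quantity to compare with the storage duration τ is the time H over which a price shock can be forecast. If τ ≥ 4H, the policy is within a factor O(1 + ln H) of the optimum. The bound holds for any seasonal profile, any permanent martingale factor, and any horizon, and no smaller order is possible. If τ is polynomially smaller than H, with both large, the factor can be polynomial in H.

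The difficulty is that the policy makes purchases that turn out to be useless. Near an empty reservoir it holds back water at high prices to prepare for a forecast peak. When the forecast moves, it disposes of that water cheaply. We bound the cost of these cycles with a shadow plan that is rewarded for the water it commits.

The logarithm arises from an integration over price levels, as in the L log L inequality of Doob (1953). We also use the covering argument of Hardy and Littlewood (1930). Our second lower bound is driven by the urn process of Williams and McIlroy (1998).

Section 2 sets up the model and states the results. Section 3 proves the guarantee, and Section 4 constructs the price models behind the lower bounds. Section 5 examines the assumptions, and Section 6 concludes.

## 2. Model Formulation

### 2.1. Assumptions

A price-taking operator runs one reservoir in periods $t=1,\dots,T$. We measure water so that the turbine can release one unit per period. The reservoir size $\tau$ is then the ratio of size to power capacity. Inflows are deterministic and satisfy $a_t\in[\kappa,1-\kappa]$ for a fixed $\kappa\in(0,1/2]$. There is no spill. Releases $d_t$ and contents $y_t$ obey

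$$y_t=y_{t-1}+a_t-d_t,\qquad 0\le d_t\le1,\qquad 0\le y_t\le\tau,\qquad y_0=\tau/2. \tag{1}$$

For $a_t\equiv1/2$, this is also a lossless pumped storage plant with equal pump and turbine capacities.

Prices $p_1,\dots,p_{T+1}$ are adapted to a filtration $(\mathcal F_t)$ on a finite probability space, such as a scenario tree or lattice. No bound depends on the number of scenarios. We write $\mathbb E_t$ for conditional expectation and let $\mathcal F_t$ be trivial for $t\le0$.

Water left at the end is valued at $p_{T+1}$. The *storage profit* is the gain over releasing each inflow on arrival,

$$\Pi=\sum_{t=1}^T(d_t-a_t)(p_t-p_{T+1}). \tag{2}$$

Let $V^*$ be the maximum of $\mathbb E\Pi$ over adapted policies that satisfy (1). Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

### 2.2. Rolling Horizon Policy

In period $t$, the rolling horizon policy maximizes the remaining part of (2) with every price $p_s$ replaced by $\mathbb E_tp_s$, and executes the first release. Ties may be broken by any adapted rule. Let $V^{RH}$ be its expected storage profit.

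Replacing $p_t$ by $p_t-\mathbb E_tp_{T+1}$ changes neither these linear programs nor the expected profit of any adapted policy. In Sections 2 and 3 we therefore assume $p_{T+1}=0$. For $s>T$ we set $p_s=0$ and $a_s=d_s=1/2$. An optimal plan remains optimal under this extension.

The *reflection* $(y,d,a,p)\mapsto(\tau-y,1-d,1-a,-p)$ preserves the constraints, the profit, and the class of rolling horizon policies.

Write $\bar p_t=\mathbb Ep_t$, and let $W\ge0$ be the optimal profit at prices $\bar p$. The following facts are standard.

**PROPOSITION 1.** *We have $V^{RH}\ge W$. There are deterministic water values $\lambda_t$, with $\lambda_t=0$ for $t>T$, such that*

$$\kappa\sum_t|\bar p_t-\lambda_t|+\frac\tau2\sum_t|\lambda_{t+1}-\lambda_t|\le W, \tag{3}$$

*and every feasible path satisfies $|\sum_t(d_t-a_t)\lambda_t|\le W$.*

*Proof.* The tail of each plan is feasible in the next period. Hence past profit plus planned profit is a submartingale. Its first term has mean at least $W$, and its last term is $\Pi$.

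For any $\lambda$ with $\lambda_{T+1}=0$, summation by parts gives

$$\sum_t(d_t-a_t)\lambda_t=\sum_t(y_t-\tau/2)(\lambda_{t+1}-\lambda_t).$$

By linear programming duality, there is a $\lambda$ for which $W$ equals the maximum of

$$\sum_t(d_t-a_t)(\bar p_t-\lambda_t)+\sum_t(y_t-\tau/2)(\lambda_{t+1}-\lambda_t)$$

over independently chosen $d_t\in[0,1]$ and $y_t\in[0,\tau]$. This implies (3) and the last claim. □

### 2.3. Price Memory and Main Results

**DEFINITION 1.** Let $\xi_t=p_t-\bar p_t$, and define

$$f(h)=\sum_{t=1}^T\mathbb E\,|\mathbb E_{t-h}\xi_t|,\qquad \Theta_H=\sum_{j\ge0}\frac{f(H+j)}{j+1},\qquad \rho=\frac{\big(T\sum_t\mathbb E\xi_t^2\big)^{1/2}}{f(0)}\ge1,$$

with $\rho=1$ if $f(0)=0$. Prices have *memory at most $H$* if $f(H)=0$, or equivalently $\Theta_H=0$.

In terms of the original prices, memory at most $H$ means that news revises the forecasts at lead times $H$ and beyond by the same amount as the forecast of the terminal price. For example, prices may be the sum of a deterministic profile, a martingale, and a deviation whose conditional mean $H$ periods earlier is zero. The number $\rho$ measures how concentrated the deviations are in spikes. Gaussian deviations of equal variance have $\rho=\sqrt{\pi/2}$.

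**THEOREM 1.** *Under the assumptions of Section 2.1, let $H\ge1$ be an integer with $\tau\ge4H$, and put $\Lambda=1+\ln\min\{H,\rho\}$. For every horizon and every price process,*

$$V^*+f(0)\le C\Lambda\,\big(V^{RH}+\Theta_H\big). \tag{4}$$

*In particular, $V^*\le C\Lambda V^{RH}$ if prices have memory at most $H$.*

For positive integers $\tau$ and $H$ and inflows $a_t\equiv1/2$, let $\Gamma(\tau,H)$ be the smallest number such that $V^*\le\Gamma(\tau,H)V^{RH}$ for all horizons, all tie-breaking rules, and all prices with memory at most $H$.

**THEOREM 2.** *There are absolute constants $c,C>0$ such that*

*(a) $c(1+\ln H)\le\Gamma(\tau,H)\le C(1+\ln H)$ whenever $\tau\ge4H$;*

*(b) $\Gamma(\tau,H)\ge c\min\{(H/\tau)^{1/2},\tau^{1/4}\}$ for all $\tau$ and $H$.*

The lower bounds use instances in which the rolling horizon decisions are unique, so they hold under every tie-breaking rule.

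## 3. Performance Guarantee

Fix $H\le\tau/4$, and put $q_t=p_t-\lambda_t$. From now on, $d_t$ and $y_t$ refer to the rolling horizon policy. When the period $t$ is fixed, we write $m_s=\mathbb E_tp_s$ for the forecast and $\hat d_s,\hat y_s$, $s\ge t$, for the plan computed in that period.

### 3.1. Optimality of the Current Plan

Moving a small release between $t$ and $s>t$ cannot improve the plan. This gives two conditions.

- **(E1)** If $d_t<1$, $\hat d_s>0$, and $\hat y_t,\dots,\hat y_{s-1}>0$, then $m_s\ge p_t$.
- **(E2)** If $d_t>0$, $\hat d_s<1$, and $\hat y_t,\dots,\hat y_{s-1}<\tau$, then $m_s\le p_t$.

We first show that the policy essentially compares $p_t$ with $\lambda_t$, unless it plans to reach a reservoir bound soon.

**PROPOSITION 2.** *There are adapted variables $\Omega_t\ge0$ with $\sum_{t\le T}\mathbb E\Omega_t\le C(W+\Theta_H)$ such that*

*(i) if $d_t<1$ and $\hat y_t,\dots,\hat y_{t+H-1}>0$, then $q_t\le\Omega_t$;*

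*(ii) if $d_t>0$ and $\hat y_t,\dots,\hat y_{t+H-1}<\tau$, then $q_t\ge-\Omega_t$.*

*Proof.* Let $e_s=|\bar p_s-\lambda_s|$ and $\bar\ell=\lceil2\tau/\kappa\rceil$. Let $Q_k$ be the maximum, over $\ell\ge1$, of the $\lceil\kappa\ell/4\rceil$-th largest of $e_k,\dots,e_{k+\ell-1}$. With $k=t+H$, define

$$\Omega_t=\sum_{s=t}^{k+\bar\ell}|\lambda_{s+1}-\lambda_s|+Q_k+\frac4\kappa\sum_{j\ge0}\frac{|\mathbb E_t\xi_{k+j}|}{j+1}.$$

For (i), let $u\ge k$ be the first period in which the plan is empty, with $u=\infty$ if there is none. Put $\ell=\min\{u-k+1,\bar\ell\}$. The planned release over $k,\dots,k+\ell-1$ is at least $\kappa\ell$ if this interval ends at $u$, and at least $\kappa\bar\ell-\tau\ge\kappa\ell/2$ otherwise. So at least $\kappa\ell/2$ of these periods have $\hat d_s>0$, and (E1) gives $m_s\ge p_t$ for each of them.

Fewer than $\kappa\ell/4$ of them have $e_s>Q_k$. Among the others, one satisfies

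$$|\mathbb E_t\xi_s|\le\frac4{\kappa\ell}\sum_{j<\ell}|\mathbb E_t\xi_{k+j}|.$$

For this period,

$$q_t\le m_s-\lambda_t\le|\lambda_s-\lambda_t|+e_s+|\mathbb E_t\xi_s|\le\Omega_t.$$

Part (ii) follows by reflection, which changes the sign of $\lambda$ and leaves $\Omega_t$ unchanged.

By (3), the first terms of $\Omega_t$ sum to at most $(H+\bar\ell+1)\,2W/\tau\le CW$. The third terms have total mean at most $4\Theta_H/\kappa$.

For the second terms, fix $\theta\ge0$. Every $k$ with $Q_k>\theta$ starts an interval in which a share of at least $\kappa/4$ of the periods have $e_s>\theta$. Choosing such intervals from left to right covers all these $k$ by disjoint intervals. Hence

$$\#\{k:Q_k>\theta\}\le\frac4\kappa\,\#\{s:e_s>\theta\}.$$

Integration over $\theta$ gives $\sum_kQ_k\le4W/\kappa^2$. □

Because $\tau\ge4H$, it is known $H$ periods in advance which reservoir bound can matter. Put $y_t=y_0$ for $t<0$. Choose $\mathcal F_{s-H}$-measurable indicators $\chi_s$ with

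$$\chi_s=1\ \text{ if }y_{s-H}<\tau/2,\qquad\chi_s=0\ \text{ if }y_{s-H}>\tau/2.$$

Either value is allowed at equality. Under reflection, $1-\chi$ takes the role of $\chi$.

For a finitely supported vector $v\ge0$ of future releases, define

$$N_t(v)=\max_{u\ge t}\sum_{s=t+1}^u(v_s-a_s)\ge0.$$

This is the content needed after period $t$ to carry out these releases. The function $N_t$ is nondecreasing and 1-Lipschitz in the $\ell_1$ norm.

**PROPOSITION 3.** *Suppose $\chi_t=1$, and let*

$$A=\{s:t<s<t+H,\ m_s>p_t\},\qquad A'=\{s:t<s<t+H,\ m_s\ge p_t,\ \chi_s=1\}.$$

*(i) If $d_t>0$, then $q_t\ge-\Omega_t$ and $N_t(\mathbf 1_A)\le y_t$.*

*(ii) If $d_t<1$ and $q_t>\Omega_t$, then $N_t(\mathbf 1_{A'})\ge y_t$.*

*Proof.* The content changes by at most one unit per period. Thus $\hat y_s\le\tau/2+2H-1<\tau$ for $t\le s<t+H$. If $d_t>0$, Proposition 2 gives $q_t\ge-\Omega_t$, and (E2) gives $\hat d_s=1$ on $A$. Since the plan is feasible, $N_t(\mathbf 1_A)\le y_t$.

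In case (ii), Proposition 2 shows that the plan is first empty in some period $u<t+H$. For $t<s\le u$ we then have $y_{s-H}\le2H-2<\tau/2$, so $\chi_s=1$. By (E1), every such $s$ with $\hat d_s>0$ belongs to $A'$. Hence

$$N_t(\mathbf 1_{A'})\ge\sum_{s=t+1}^u(\hat d_s-a_s)=y_t.\qquad\square$$

### 3.2. Shadow Plans

We next bound how often the policy holds back water at a high price. Fix a level $\theta\ge0$ and put $\delta=\kappa\theta/4$. A shadow plan pays $\lambda_t+\theta$ for each unit that it releases and receives a reward $\delta$ for each unit of content that it needs. Its optimal values before and after the decision in period $t$ are

$$U_t^-(\theta)=\max\Big\{\sum_{s=t}^{t+H-1}v_s(m_s-\lambda_t-\theta)+\delta N_{t-1}(v):\ 0\le v_s\le\chi_s,\ N_{t-1}(v)\le y_{t-1}\Big\},$$

$$U_t^+(\theta)=\max\Big\{\sum_{s=t+1}^{t+H-1}v_s(m_s-\lambda_t-\theta)+\delta N_t(v):\ 0\le v_s\le\chi_s,\ N_t(v)\le y_t\Big\}.$$

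In each case, $v$ vanishes outside the range of summation. Both values are nonnegative. Put

$$g_t=d_t(q_t)_++\Omega_t.$$

The next proposition shows that a high price either raises the shadow value or is paid for by $g_t$.

**PROPOSITION 4.** *In every scenario,*

$$U_t^+(\theta)-U_t^-(\theta)\ge\chi_t\Big[(\kappa\delta-g_t)\,\mathbf 1\{q_t\ge\theta\}-\delta\,\mathbf 1\{\theta-\delta\le q_t<\theta\}\Big]. \tag{5}$$

*Proof.* Denote the left side by $\Delta$, and let $v$ attain $U_t^-$. If $m_s-\lambda_t<\theta-\delta$, then $v_s=0$, because otherwise lowering $v_s$ would improve the objective.

Let $\nu^-=N_{t-1}(v)$ and $\nu^+=N_t(v)$. From $\nu^-=\max\{0,v_t-a_t+\nu^+\}\le y_{t-1}$ we obtain

$$\nu^+\le y_t+d_t-v_t,\qquad\nu^+\ge\nu^--(v_t-a_t)_+,\qquad y_t-\nu^-\ge a_t-d_t. \tag{6}$$

Suppose first that $\chi_t=0$ or $q_t<\theta-\delta$. Then $v_t=0$ and $\nu^+\ge\nu^-$. It suffices to show $\nu^+\le y_t$, since $v$ is then feasible for $U_t^+$ and $\Delta\ge0$.

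- If $\chi_t=0$, then $y_t\ge\tau/2-H\ge H\ge\nu^+$.
- If $d_t=0$, the claim follows from (6).
- Otherwise $v$ is supported on $A$, and Proposition 3(i) applies.

Now let $\chi_t=1$ and $z=q_t-\theta\ge-\delta$. There are three cases.

*Case 1: $\nu^+>y_t$.* By (6), $\zeta=\nu^+-y_t\le d_t-v_t$. Hence $d_t>0$ and $N_t(\mathbf 1_A)\le y_t$. By the Lipschitz property, $v$ has mass at least $\zeta$ on periods $s>t$ outside $A$. Remove mass $\zeta$ from these periods, earliest first.

Each partial sum in the definition of $N_t$ either falls by $\zeta$ or is left with mass only on $A$. The new vector therefore has $N_t\le y_t$, and equality holds by the Lipschitz property. Every removed unit had an objective coefficient of at most $z$. Thus

$$\Delta\ge-(v_t+\zeta)z+\delta(y_t-\nu^-)\ge-d_tz_++\delta(a_t-d_t).$$

*Case 2: $\nu^+\le y_t$, $z\ge0$, $d_t<1$, and $q_t>\Omega_t$.* By Proposition 3(ii), we can raise $v$ continuously on $A'$ until $N_t=y_t$. The added mass $\zeta$ is at least $y_t-\nu^+\ge v_t-d_t$, and each added unit has a coefficient of at least $z$. Thus

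$$\Delta\ge(\zeta-v_t)z+\delta(y_t-\nu^-)\ge-d_tz_++\delta(a_t-d_t).$$

*Case 3: all other situations.* Here $\nu^+\le y_t$, and we keep $v$ unchanged on $s>t$. By (6),

$$\Delta\ge-z_++\delta(a_t-1).$$

If $z<0$, the bounds of Cases 1 and 3 are at least $-\delta$, as required. If $z\ge0$, then $z+\delta\le q_t$. Cases 1 and 2 then give $\Delta\ge\kappa\delta-d_tq_t$, and Case 3 gives $\Delta\ge\kappa\delta-q_t$. In Case 3 with $z\ge0$, either $d_t=1$ or $q_t\le\Omega_t$, so $q_t\le g_t$. This proves (5). □

The shadow objective is linear in the forecasts and in $\theta$. New information therefore cannot lower its expected optimum, even if the level is itself a martingale. This allows us to sum (5) over time and integrate it over levels.

**PROPOSITION 5.** *Let $I=\{t_1,\dots,t_2\}\subseteq\{1,\dots,T\}$, let $(Y_t)$ be a nonnegative martingale, and let $K>1$. Then*

$$\frac{\kappa^2}4\sum_{t\in I}\mathbb E\Big[\chi_t\Big(\frac23(q_t)_+-\frac{Y_t}K-(q_t-Y_t)_+\Big)\Big]\le\ln K\,\Big(\sum_{t\in I}\mathbb E[\chi_tg_t]+B_I\Big), \tag{7}$$

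*where*

$$B_I=\sum_{t_2<s<t_2+H}\mathbb E|q_s|+H\sum_{s=t_1}^{t_2+H-2}|\lambda_{s+1}-\lambda_s|.$$

*Proof.* Fix $\vartheta\in[1/K,1]$, and use the level $\theta=\vartheta Y_t$ in period $t$. A maximizer of $U_t^+$ is feasible for $U_{t+1}^-$, so

$$\mathbb E_tU_{t+1}^-\ge U_t^+-H|\lambda_{t+1}-\lambda_t|.$$

Since $\delta N_t(v)\le\theta\sum_sv_s$, we also have

$$U_{t_2}^+\le\sum_{t_2<s<t_2+H}(\mathbb E_{t_2}p_s-\lambda_{t_2})_+.$$

Together with $U_{t_1}^-\ge0$, these bounds give

$$\sum_{t\in I}\mathbb E[U_t^+-U_t^-]\le B_I. \tag{8}$$

Now integrate the bracket in (5) against $d\vartheta/\vartheta$. If $Y_t>0$, this amounts to integrating against $d\theta/\theta$ over $[Y_t/K,Y_t]$. The term containing $\kappa\delta$ contributes at least

$$\frac{\kappa^2}4\Big((q_t)_+-(q_t-Y_t)_+-\frac{Y_t}K\Big).$$

The term containing $g_t$ costs at most $g_t\ln K$. The last term is present only for $q_t<\theta\le q_t/(1-\kappa/4)$, so it costs at most

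$$\frac\kappa4\cdot\frac{\kappa}{4-\kappa}(q_t)_+\le\frac{\kappa^2}4\cdot\frac{(q_t)_+}3.$$

These estimates also hold if $Y_t=0$. Combining them with the integral of (8) proves (7). □

### 3.3. Proof of Theorem 1

If $f(0)=0$, then $V^*=W\le V^{RH}$. Assume $f(0)>0$, and put

$$\Sigma=V^{RH}+\Theta_H,\qquad X=\sum_t\mathbb E|q_t|,\qquad D=\sum_t\mathbb E|\mathbb E_{t-H}q_t|.$$

Proposition 1 gives

$$W\le\Sigma,\qquad V^*\le W+X,\qquad f(0)\le X+W/\kappa,\qquad D\le W/\kappa+f(H)\le C\Sigma. \tag{9}$$

It remains to prove $X\le C\Lambda\Sigma$.

*Step 1: the policy earns the terms $g_t$.* We have the identity

$$(d_t-a_t)q_t=\chi_td_tq_t-(1-\chi_t)(1-d_t)q_t+(1-\chi_t-a_t)q_t.$$

The last coefficient is $\mathcal F_{t-H}$-measurable and at most one in absolute value. The last terms therefore have total mean at least $-D$. By Proposition 3(i) and its reflection, the first two terms add up to at least

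$$\chi_td_t(q_t)_++(1-\chi_t)(1-d_t)(q_t)_--\Omega_t.$$

The left sides have total mean at most $V^{RH}+W$.

Let $G^+=\sum_t\mathbb E[\chi_tg_t]$, and let $G^-$ be its counterpart under reflection. Proposition 2 now gives

$$G^++G^-\le V^{RH}+W+D+2\sum_t\mathbb E\Omega_t\le C\Sigma. \tag{10}$$

*Step 2: reduction to one-sided sums.* Put

$$X^+=\sum_t\mathbb E[\chi_t(q_t)_+],\qquad X^-=\sum_t\mathbb E[(1-\chi_t)(q_t)_-].$$

Use $|q|=2q_+-q$ where $\chi_t=1$ and $|q|=2q_-+q$ where $\chi_t=0$. Since $\chi_t$ is $\mathcal F_{t-H}$-measurable,

$$X\le2X^++2X^-+D. \tag{11}$$

Each bound on $X^+$ below also holds for $X^-$ by reflection.

*Step 3: the bound in $H$.* Let $n=\lceil(192H/\kappa^2)^2\rceil$. Cut the horizon after every period in one residue class modulo $n$. On each resulting interval $I$, apply (7) with

$$K=3n,\qquad Y_t=\mathbb E_t\sum_{s\in I}\chi_s(q_s)_+.$$

Then $\chi_t(q_t-Y_t)_+=0$ for $t\in I$, and $\sum_{t\in I}\mathbb EY_t/K$ is at most one third of $\sum_{t\in I}\mathbb E[\chi_t(q_t)_+]$.

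By averaging, there is a residue class for which the first parts of the terms $B_I$ sum to at most $HX/n$. Their second parts sum to at most $2H\sum_s|\lambda_{s+1}-\lambda_s|\le W$. Consequently,

$$\frac{\kappa^2}{12}X^+\le\ln(3n)\Big(G^++W+\frac HnX\Big).$$

With (10) and (11), this yields

$$X\le C\ln(3n)\,\Sigma+\frac{48H\ln(3n)}{\kappa^2n}X.$$

Since $\ln(3n)\le2\sqrt n$, the last coefficient is at most $1/2$. Hence $X\le C(1+\ln H)\Sigma$.

*Step 4: the bound in $\rho$.* Apply (7) to the whole horizon, with $K=144\rho^2$ and the constant $Y=6\rho^2f(0)/T$. Then $B_I\le W$ and $TY/K=f(0)/24$. From $(x-Y)_+\le x^2/(4Y)$ we get

$$\sum_t\mathbb E(q_t-Y)_+\le\frac W\kappa+\frac{f(0)}{24}.$$

Thus $X^+\le C(\ln K)\Sigma+f(0)/8$, and (11) gives $X\le C(\ln K)\Sigma+f(0)/2$. By (9), $X\le C(1+\ln\rho)\Sigma$. □

## 4. Worst-Case Price Models

The upper bound in Theorem 2(a) follows from Theorem 1. For the lower bounds, take $a_t\equiv1/2$ and change variables to

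$$r_t=2y_t-\tau\in[-\tau,\tau],\qquad x_t=2d_t-1\in[-1,1].$$

Then $r_0=0$, $r_t=r_{t-1}-x_t$, and

$$2\Pi=\sum_tx_tp_t+r_Tp_{T+1}=\sum_tr_t(p_{t+1}-p_t).$$

We call $x_t=1$ a sale and $x_t=-1$ a purchase. Adding a constant makes all prices below positive without changing any decision or storage profit. Since $\Gamma\ge1$, Propositions 6 and 7 imply the lower bounds of Theorem 2 for a sufficiently small $c$.

### 4.1. A Peak of Uncertain Timing

The first model has one price peak whose date is revealed gradually. The policy starts to prepare for it again after each piece of news.

**PROPOSITION 6.** *If $n\ge1$ and $2\cdot4^n\le H\le\tau$, then $\Gamma(\tau,H)\ge n/8$.*

*Proof.* Let $\ell_j=4^{n-j}$ and $T=\tau+2\ell_0$. Define intervals of periods $P_j=(b_j,b_j+\ell_j]$, where $b_0=\tau+\ell_0$ and $P_{j+1}$ is a uniformly chosen quarter of $P_j$. For $j<n$, let

$$Z_j=(b_j-\ell_j,\ b_j-3\ell_j/4].$$

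The interval $P_{j+1}$ is revealed in the first period after $Z_j$. The price is the sum of three components:

- a trend $\eta(T+1-t)$, with $\eta>0$ small;
- a peak of height one in the single period $P_n$;
- independent fair noise $\pm1/(2\ell_j)$ in each period of $Z_j$, revealed on arrival.

All information arrives in the last $2\ell_0$ periods, so the memory is at most $H$.

While $P_j$ is the latest known interval, the forecast of the peak is $1/\ell_j$ on $P_j$. Apart from current noise, the policy maximizes

$$\frac{r_{b_j}-r_{b_j+\ell_j}}{\ell_j}-\eta\sum_tr_t.$$

For small $\eta$, it plans to sell throughout $P_j$ and otherwise to hold as little water as possible. It therefore empties the reservoir, stays empty until $b_j-\ell_j$, and then buys in every period.

There is enough time to empty the reservoir. Initially, $b_0-\ell_0=\tau$. After $Z_j$, the content is $\ell_j/4$ above empty, and at least $\ell_j/2$ periods remain until $b_{j+1}-\ell_{j+1}$.

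During $Z_j$, each unit not bought loses $1/\ell_j$ of planned revenue and saves at most $1/(2\ell_j)$. The policy thus buys whatever the sign of the noise, and earns zero from it in expectation. It sells one unit at the peak. Hence $2V^{RH}\le1+\eta\tau T$.

Another policy trades only in the sets $Z_j$, selling on positive noise and buying on negative noise. It is feasible because $\sum_j|Z_j|\le\ell_0/3\le\tau$. It earns $1/8$ from each $Z_j$, so $2V^*\ge n/8-\eta\tau T$. Let $\eta\to0$. □

### 4.2. Profit That Is Repeatedly Postponed

In the second model, news extends over many storage cycles. Whenever the policy is about to sell, a slightly better selling opportunity appears later, and it buys instead. The reverse happens when it is about to buy. The expected profit of the policy does not grow, although the price spread does.

**PROPOSITION 7.** *There is an absolute constant $\tau_0$ with the following property. If $\tau\ge\tau_0$ and $R$ is a positive integer with $2\tau R^2\le H$ and $128R^4\le\tau$, then $\Gamma(\tau,H)\ge R/40$.*

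*Proof.* Put

$$n_0=2\tau R^2,\qquad\ell^*=n_0/R,\qquad M=9R^2,\qquad T=n_0+\tau.$$

The last $\tau$ periods have price $M$, and $p_{T+1}=-M$. The optimal continuation value from content $r$ after period $n_0$ is then

$$2M\tau-M|r|. \tag{12}$$

*The price process.* At the start of period $t\le n_0$, each of the $\ell=n_0-t+1$ periods $s=t,\dots,n_0$ has a label $\sigma_s\in\{-1,1\}$. Let $n^+$ and $n^-$ count the labels, and put $S(k)=\sum_{s=k}^{n_0}\sigma_s$. The state is *regular* if $|S(k)|\le\tau/2$ for all $k\ge t$.

There are two levels $h^+>0>h^-$. Period $s$ has the value $w_sh^+$ or $w_sh^-$ according to its label, where $w_s=1+\eta s\le9/8$ and $\eta>0$. Initially $h^\pm=\pm1$, and the labels form a uniformly random balanced sequence, revealed in period 1.

As long as $\ell>\ell^*$ and all states have been regular, an update precedes the decision in period $t$.

- If $\sigma_t=1$, a uniformly chosen label $-1$ becomes $1$, and $h^-$ falls by $(h^+-h^-)/(n^--1)$.
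- If $\sigma_t=-1$, a uniformly chosen label $1$ becomes $-1$, and $h^+$ rises by $(h^+-h^-)/(n^+-1)$.

Afterwards, labels and levels are frozen. The price $p_t$ is the current value of period $t$.

In the first kind of update, a period labeled $-1$ has the expected new level

$$\frac1{n^-}h^++\frac{n^--1}{n^-}\Big(h^--\frac{h^+-h^-}{n^--1}\Big)=h^-.$$

The second kind is symmetric. Current values are therefore the conditional mean forecasts. Only the first $n_0\le H$ prices are random, so the memory is at most $H$.

An update of the first kind, followed by the removal of period $t$, leaves $n^+$ unchanged and lowers $n^-$ by one. It multiplies $h^+-h^-$ by $n^-/(n^--1)$. By symmetry, up to the time of freezing,

$$(h^+-h^-)\,n^+n^-=n_0^2/2. \tag{13}$$

Up to that time, $|n^+-n^-|\le\tau/2+1\le\ell^*/2$, so $n^\pm\ge\ell^*/4\ge2$. Hence $h^+-h^-\le8R^2$, and all values lie strictly between $-M$ and $M$.

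*The rolling horizon profit.* We claim that $r_{t-1}=n^+-n^-$ at the start of each period $t\le n_0$. This holds for $t=1$. Suppose that an update with $\sigma_t=1$ occurs, and let $n^\pm$ denote the counts before it.

Ignore the reservoir bounds up to period $n_0$, and use the continuation value (12). Its slope exceeds every value in absolute terms, so the unique optimal plan ends at $r_{n_0}=0$. It sells in the $n^+$ most expensive periods and buys in the others. There are now $n^++1$ positive labels, and period $t$ is the cheapest of them because $w_s$ increases. The plan therefore buys in period $t$ and follows the labels afterwards.

Its contents are the updated sums $S(k)$, $k>t$, which are at most $\tau/2+2\le\tau$ in absolute value. It is thus the unique optimum with the bounds included, and the claim holds for $t+1$. The case $\sigma_t=-1$ is symmetric. After freezing, the same argument shows that the policy follows the labels.

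These decisions do not depend on $\eta$, so we may evaluate their profit at $\eta=0$. Past profit plus planned profit is then a martingale. Indeed, an update preserves the expected value of the old plan, and the new plan only exchanges two periods of equal value. The initial value is $n_0+2M\tau=10n_0$. Hence

$$2V^{RH}\to10n_0\quad\text{as }\eta\to0. \tag{14}$$

*A better policy.* Let $\mathcal G$ be the event that all states up to and including the one with $\ell=\ell^*$ are regular. Consider a policy that is idle until $\ell=\ell^*$ and remains idle if $\mathcal G$ fails.

On $\mathcal G$, it follows the labels and then continues optimally. Its contents up to period $n_0$ are differences of two sums $S(k)$ and lie in $[-\tau,\tau]$. By (13), $h^+-h^-\ge2R^2$. The continuation value (12) is nonnegative, so

$$2V^*\ge\mathbb P(\mathcal G)\cdot\frac{\ell^*}4\cdot2R^2=\mathbb P(\mathcal G)\,\frac{n_0R}2. \tag{15}$$

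*The probability of $\mathcal G$.* Consider the label process that ignores regularity and stops only when $\ell=\ell^*$ or when $Z=n^+-n^-$ satisfies $|Z|>\tau/4$. Given the history of the counts, the remaining labels are uniformly arranged. This follows by induction, since conditioning on the first label and changing a uniformly chosen opposite label preserve uniformity of the rest.

Thus $Z$ rises by one with probability $n^+/\ell$ and otherwise falls by one. Its conditional mean after the step is $Z(1+1/\ell)$. Therefore $(\ell+1)Z$ is a martingale that starts at zero and has conditional variances at most $n_0^2$. Kolmogorov's maximal inequality gives

$$\mathbb P\big(\max|Z|>\tau/4\big)\le\frac{n_0^3}{(\ell^*\tau/4)^2}=\frac{32R^4}\tau\le\frac14.$$

Given counts with $|Z|\le\tau/4$, each $S(k)$ is a sum of at most $n_0$ draws without replacement, with mean at most $\tau/4$ in absolute value. By Hoeffding (1963), such a sum of numbers in $[-1,1]$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2n_0))$.

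For $x=\tau/4$, this probability is at most $2\exp(-\sqrt\tau/6)$. There are at most $n_0^2\le\tau^3$ pairs $(t,k)$. For $\tau\ge\tau_0$, the total probability of these deviations is at most $1/4$.

Outside the two exceptional events, this process agrees with the original one and $\mathcal G$ occurs. Hence $\mathbb P(\mathcal G)\ge1/2$, and (14) and (15) prove the proposition. □

## 5. Structural Insights

### 5.1. Reservoir Size and Price Memory

For $\tau=\lceil H^\beta\rceil$ with fixed $\beta$ and $H\to\infty$, Theorem 2 gives

$$\Gamma=\Theta(\ln H)\quad\text{if }\beta>1,\qquad\qquad\Gamma=\Omega\big(H^{\min\{(1-\beta)/2,\ \beta/4\}}\big)\quad\text{if }0<\beta<1.$$

Enlarging the machines of a plant lowers $\tau$ and can move it across this threshold. This agrees in direction with the findings of Löhndorf et al. (2013), although a worst-case bound does not predict their percentages.

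Above the threshold, the logarithmic loss also requires spiky deviations. For fixed $\rho$, Theorem 1 guarantees a constant share.

The memory need not end abruptly. If $\Theta_H\le f(0)/(C\Lambda)$, with $C$ as in (4), the tail term cancels against $f(0)$ and $V^*\le C\Lambda V^{RH}$. For example, suppose that $f(h)\le b\,e^{-h/h_0}f(0)$ for all $h$, with $h_0\ge1$. Then

$$\Theta_H\le b(1+h_0)e^{-H/h_0}f(0).$$

The condition holds for $H=\lceil C'h_0\ln(2h_0)\rceil$, where $C'$ depends only on $b$ and $\kappa$. The multiplicative guarantee follows whenever $\tau\ge4H$.

### 5.2. Pumping Losses and Connected Reservoirs

Two examples show that the guarantee does not extend unchanged to general hydro systems. In both, the reservoirs may be arbitrarily large and prices have memory one.

*Pumping losses.* Consider a half-full plant without natural inflow that can pump or release one unit per period. Pumping a unit costs $p_t/\gamma$, where $\gamma<1$. The price is $1+\eta$ for long enough to empty the reservoir. In the last period it is $1\pm\varepsilon$ with equal probabilities, where $0<\varepsilon<1-\gamma$. The terminal price is one.

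The rolling horizon policy empties the reservoir, never pumps, and gains $\eta\tau/2$. Waiting and selling only at the price $1+\varepsilon$ gains $\varepsilon/2$. The ratio is unbounded as $\eta\to0$.

*Two reservoirs in series.* Consider two lossless plants with unit heads whose reservoirs start half full. Their releases can deviate from natural flow by $\pm1$ upstream and by $\pm\nu$ downstream, where $\nu<1$. The price is $1+\eta$ for long enough to empty both reservoirs, and $1\pm1$ with equal probabilities in the last period. Stored energy has terminal price one.

The policy empties both reservoirs. In the last period it cannot raise either release, and it can lower each by at most $\nu$. Its expected gain tends to $\nu$ as $\eta\to0$. Waiting and trading with the upper plant alone gains one. Any guarantee for cascades must therefore depend on the relative capacities of the plants.

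## 6. Conclusion

For a single lossless reservoir with known inflows bounded away from zero and from turbine capacity, we determined the worst-case order of the loss from rolling horizon planning when storage duration is at least four times the memory of prices. The ratio of optimal to rolling horizon profit is then logarithmic in that memory, independently of the horizon. For reservoirs that are small relative to the memory, we constructed prices under which the ratio grows polynomially.

We have not proved a matching upper bound for $\tau<4H$, and we do not claim that the exponents in Theorem 2(b) are optimal. The constants in Theorem 1 are far too large to serve as numerical error estimates. Random inflows also remain open, since the optimal value of a plan is concave in the inflow forecast and the submartingale argument of Proposition 1 no longer applies.
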